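# The Square-Root Threshold: Tight Approximability of Attention Biclustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Attention Biclustering asks for a split of $N$ queries and $N$ keys into $L$ clusters, each with $C=N/L$ queries and $C$ keys, such that within-cluster attention is as close as possible to dense attention in Frobenius norm. Daras, Kitaev, Odena and Dimakis proved that the problem is NP-hard and left its approximability open. We determine it in three regimes, assuming P $\neq$ NP. For fixed cluster size $C\ge2$, the best polynomial-time ratio is $\Theta(\sqrt C)$. For a fixed number of clusters, the threshold is $N^{1/2\pm o(1)}$. When both parameters grow polynomially, even the ratio $2^{\mathrm{poly}(N)}$ is impossible, already for vectors in the plane. This last barrier comes from exact balance: with clusters of unequal sizes and $1+\varepsilon$ times as many inner products, the ratio $O(\sqrt{C/\varepsilon})$ is always achievable.

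## 1 Introduction

A common way to reduce the quadratic cost of attention is to cluster the queries and keys, and to let each query attend only to its own cluster. Parallel hardware favors clusters of equal size. In their paper on SMYRF, Daras et al. [1] formalized the search for the best balanced clustering as *Attention Biclustering*. Their main theorem says that solving it exactly is NP-hard.

Exact hardness says little about how close to the optimum an algorithm can get. The authors of [1] asked for an approximation guarantee or an inapproximability result, and their experiments led them to expect that good approximation algorithms exist. We know of no later result of either kind for this objective. We give both.

**Our Contributions:**

**1)** For constant cluster size, the regime that gives SMYRF its $O(N\log N)$ complexity, we prove upper and lower bounds of order $\sqrt C$. They match up to an absolute constant.

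**2)** For any constant number of clusters, even two, we give an $O(\sqrt{N\log N})$-approximation and prove that the ratio $N^{1/2-\varepsilon}$ is NP-hard to achieve.

**3)** For $C=N^\delta$, we rule out every ratio $2^{\mathrm{poly}(N)}$ in dimension two. We then show that relaxing the balance constraint restores a ratio of order $\sqrt C$.

**4)** We show that the square-root lower bounds hold in dimension seven, and also when both the dimension and the logits are $O(\log N)$.

## 2 Background

The input consists of queries $q_1,\dots,q_N$ and keys $k_1,\dots,k_N$ in $\mathbb Q^d$, with repetitions allowed. We call these $2N$ objects *tokens*. The inner products $q_i\cdot k_j$ are the *logits*, and the dense attention matrix is

$$A_{ij}=\frac{e^{q_i\cdot k_j}}{\sum_{j'}e^{q_i\cdot k_{j'}}}.$$

We write $A_i$ for row $i$, and $\mathrm{poly}$ for a fixed polynomial in the binary input length. All our algorithms and reductions are deterministic.

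## 3 Approximating the Best Clustering

### 3.1 Motivation

Masking causes two errors. It deletes the weights outside a query's cluster, and the softmax then redistributes the deleted mass inside the cluster. The first error is a graph cut. The second depends on which keys remain: the mass may spread over $C$ keys or land on a single one. In Euclidean norm these outcomes differ by a factor of $\sqrt C$.

Our lower bounds make it NP-hard to arrange the first outcome. Our algorithms accept the second and lose little else.

### 3.2 Problem Formulation

Let $\Pi$ be a partition of the tokens, and let $S_i$ be the set of keys in the part of query $i$. Within-cluster attention is the matrix with $\hat A_{ij}=A_{ij}/\sum_{j'\in S_i}A_{ij'}$ for $j\in S_i$, and $\hat A_{ij}=0$ for $j\notin S_i$. Define

$$e_i=\|\hat A_i-A_i\|_2^2,\qquad E(\Pi)=\|\hat A-A\|_F=\Big(\sum_i e_i\Big)^{1/2}.$$

Let $L\ge2$ divide $N$, and put $C=N/L$. A *balanced clustering* $\mathcal C$ has $L$ parts, each with $C$ queries and $C$ keys.

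**Attention Biclustering [1]:** Find a balanced clustering that attains $\mathrm{OPT}=\min_{\mathcal C}E(\mathcal C)$.

An *$r$-approximation* is a balanced clustering with error at most $r\cdot\mathrm{OPT}$. The case $C=1$ is weighted bipartite matching.

### 3.3 Approximability of Attention Biclustering

**Theorem 1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) For every fixed $C\ge2$, Attention Biclustering is NP-hard to approximate within $1+c\sqrt C$. An $O(\sqrt C)$-approximation can be found in time $2^{O(C^4\log C)}\cdot\mathrm{poly}$.*

*(b) For every fixed $L\ge2$ and $\varepsilon>0$, it is NP-hard to approximate within $N^{1/2-\varepsilon}$. An $O(\sqrt{C\log N})$-approximation can be found in time $N^{O(L)}\cdot\mathrm{poly}$.*

*(c) For every fixed rational $\delta\in(0,1)$ and integer $a\ge1$, it is NP-hard to approximate within $2^{N^a}$ on instances with $C=N^\delta$ and $d=2$.*

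*The hardness in (b), and in (a) for $C$ above an absolute constant, holds with $d=7$. It also holds with $d=O(\log N)$ and $\|q_i\|_2\|k_j\|_2=O(\log N)$ for all $i,j$. With this restriction in place of $d=2$, part (c) holds with ratio $N^a$.*

The proof is in the Supplementary Material. The square-root lower bounds come from Vertex Cover. Each edge becomes a query that prefers a set of decoy keys, but the decoy's cluster has no room for it. If the edge is covered, its mass falls back on a large set of tied keys. Otherwise the mass collapses onto one key.

Part (c) does not survive a relaxation of balance.

**Theorem 2.** *For every $L$ and rational $\varepsilon\in(0,1]$, one can find in polynomial time a partition $\Pi$ whose parts have at most $2(1+\varepsilon)C$ tokens, such that*

$$E(\Pi)\le O\big(\sqrt{C/\varepsilon}\big)\cdot\mathrm{OPT}.$$

*Attention within these parts uses at most $(1+\varepsilon)NC$ inner products.*

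A balanced clustering uses exactly $NC$ inner products. Theorem 2 does not restrict the number of parts or their proportions of queries and keys. A query whose part has no key receives the zero row.

### 3.4 Proposed algorithm

The algorithm for Theorem 1(a) has three steps. The first two give Theorem 2.

**1)** Solve a linear program for a metric on the tokens in which heavily weighted query–key pairs are close and small balls contain few tokens.

**2)** Hash each token to the first element of a ball around it, under a common ordering.

**3)** Split the resulting buckets and pack the pieces into balanced clusters, optimizing the deleted mass exactly.

**No logarithmic loss:** Rounding of the kind in Step 2 usually costs a logarithmic factor. Here a query with $t$ nearby tokens pays a factor $t$ in Cauchy–Schwarz, while its probability of being separated from a key carries a factor $1/t$. The two cancel.

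For Theorem 1(b), we replace these steps by dynamic programming on Räcke's trees [4].

## 4 Related work

The closest result is the exact NP-hardness theorem of [1], proved from 3-dimensional matching. Ermakov [2] shows that minimizing the squared mass outside a two-block mask over row and column permutations is NP-hard. That result also concerns exact optimization, and its objective has no renormalization. Alman and Song [15] and Haverbeck et al. [16] prove conditional near-quadratic time lower bounds for approximating the attention output. Those bounds do not address which clusterings can be found in polynomial time.

We borrow several tools from graph partitioning. Theorem 1(c) transfers the 3-Partition argument of Andreev and Räcke [3] to attention. The algorithm in (b) follows Räcke's $O(\log n)$-approximation for Minimum Bisection [4]. Our lower bound shows that the softmax turns this logarithmic ratio into a polynomial one. Our linear program is a spreading-metric relaxation in the style of Even et al. [5]. The rounding is that of Călinescu, Karloff and Rabani [6], analyzed through Broder's min-hash identity [7]. Feldmann and Foschini [8] also separate cutting from packing by counting pieces of each size.

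In the reductions, the low-dimensional vectors use the classical neighborliness of the moment curve. The dummy tokens in Lemma 6 follow Lenstra, Shmoys and Tardos [9].

## 5 Conclusions

When either the cluster size or the number of clusters is fixed, the approximability of Attention Biclustering is governed by $\sqrt C$. When both grow polynomially, a useful guarantee requires relaxing exact balance.

These are worst-case statements about a single clustering. Our algorithms read all $N^2$ logits, so they are not fast attention layers, and we prove no guarantee for SMYRF itself. We leave open the effect of several hashing rounds, the logarithmic factor in Theorem 1(b), and the optimality of Theorem 2.

---

# Supplementary Material

## A The error of one row

For a nonnegative $N\times N$ matrix $W$ and a partition $\Pi$, define

$$\mu_i^W(\Pi)=\sum_{j\notin S_i}W_{ij},\qquad \ell_W(\Pi)=\Big(\sum_i\mu_i^W(\Pi)^2\Big)^{1/2},\qquad \mathrm{cut}_W(\Pi)=\sum_i\sum_{j\notin S_i}W_{ij}^2,$$

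and

$$\Phi_W(\Pi)=C\cdot\mathrm{cut}_W(\Pi)+\ell_W(\Pi)^2.$$

**Lemma 1.** *For every partition $\Pi$, writing $\mu_i=\mu_i^A(\Pi)$,*

$$e_i=\sum_{j\notin S_i}A_{ij}^2+\mu_i^2\|\hat A_i\|_2^2\le2\mu_i^2,\tag{1}$$

$$e_i\le\max_jA_{ij}+\max_j\hat A_{ij}.\tag{2}$$

*Moreover, $E(\Pi)\le\sqrt2\,\ell_A(\Pi)$, and $\Phi_A(\mathcal C)\le C\cdot E(\mathcal C)^2$ for every balanced $\mathcal C$.*

*Proof.* For $j\in S_i$ we have $A_{ij}=(1-\mu_i)\hat A_{ij}$, which gives the identity in (1). Each of its two terms is at most $\mu_i^2$. For (2), use $A_i\cdot\hat A_i\ge0$ and the fact that the squared norm of a probability vector is at most its largest entry. In a balanced clustering, $\|\hat A_i\|_2^2\ge1/C$. Summing (1) over $i$ gives the last two claims. ∎

## B Inapproximability of Attention Biclustering

We use three known results. There are constants $\gamma>0$ and $\Delta$ for which the following tasks are NP-hard.

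* **Gap Vertex Cover [10].** Given an $n$-vertex graph of maximum degree 3 and an integer $\kappa\le n$, distinguish whether it has a vertex cover of size $\kappa$ or every vertex cover has size at least $\kappa+\gamma n$.
* **Gap 3-Dimensional Matching [11].** Given triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=n$ and each element lies in between 1 and $\Delta$ triples, distinguish whether there are $n$ disjoint triples or at most $(1-\gamma)n$.
* **3-Partition [12].** Given positive integers $s_1,\dots,s_{3n}\in(\beta/4,\beta/2)$ in unary with sum $n\beta$, decide whether they split into $n$ groups of sum $\beta$.

### B.1 Gadgets

Fix an integer $M\ge3\ln N$, and put $\eta=Ne^{-M}\le N^{-2}$. Unless stated otherwise, $M=\lceil3\ln N\rceil$. We assume throughout that $N$ is large.

A *block of size $s\ge2$* consists of $s$ consecutively numbered keys and $s$ queries called *links*. There is one link for each consecutive pair of keys, and the first link is repeated. A link has equal logits on its two keys, and all its other logits are smaller by at least $M$. Keys outside all blocks are *loose*. A *filler* is the zero query.

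When encoding a graph on $\{1,\dots,n\}$, we use a *vertex block* $B_w$ of size $b$ for each vertex $w$, and a *decoy* block $D$ of size at least $b$. Some other blocks are *anchors*, and each anchor has one marked key, its *spike*. Each edge $uv$ has a *test* query, which ranks the keys in four groups:

$$D\ \succ\ B_u\cup B_v\ \succ\ \text{spikes}\ \succ\ \text{all other keys}.$$

Its logits are constant on each of the first three groups and drop by at least $M$ from each group to the next.

**Lemma 2.** *Such queries and keys can be constructed in polynomial time (i) with $d=7$, or with $d=2$ if there are no tests, and (ii) with $d=O(\log N)$ and $\|q_i\|_2\|k_j\|_2=O(M)$.*

*Proof.* (i) Let $k_j=(j,j^2,y_j)$ with $y_j\in\mathbb Z^5$. For $j\in B_w$, set $y_j=2(1,w,w^2,w^3,w^4)$. For all other keys set $y_j=(0,0,0,0,h_j)$, where $h_j=-1$ on $D$, $h_j=1$ on spikes, and $h_j=2$ otherwise.

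The link for keys $p,p+1$ is $M(2p+1,-1,\mathbf0)$. Its logit on key $j$ is

$$Mp(p+1)-M(j-p)(j-p-1),$$

as required. Links use only the first two coordinates.

The test for $uv$ is $(0,0,-Mf)$, where $f$ lists the coefficients of the monic polynomial $(w-u)^2(w-v)^2$ in increasing degree. Its logits on the four groups are $M$, $0$, $-M$, and at most $-2M$.

(ii) Let $d'$ be the least perfect square above $128\ln(2N)$. Greedily choose $\phi_1,\dots,\phi_N\in\{\pm1/\sqrt{d'}\}^{d'}$ with pairwise inner products in $[-1/8,1/8]$. By Hoeffding's inequality, each chosen vector excludes less than a $1/N$ fraction of the $2^{d'}=N^{O(1)}$ candidates, so this succeeds.

Let $k_j=(\phi_j,\psi_j,h_j)$. Here $\psi_j=\phi_w$ for $j\in B_w$, and $\psi_j=0$ outside the vertex blocks. The scalar $h_j$ is $2$ on $D$, $1/2$ on spikes, and $0$ otherwise.

The link for $p,p+1$ is $4M(\phi_p+\phi_{p+1},0,0)$. In units of $4M$, its logits are equal and at least $7/8$ on its two keys, and at most $1/4$ elsewhere. The test for $uv$ is $4M(0,\phi_u+\phi_v,1)$. In the same units, its logits on the four groups are $2$, then $1+\phi_u\cdot\phi_v\in[7/8,9/8]$, then $1/2$, then at most $1/4$. ∎

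A link is *violated* if its cluster misses one of its two keys. A block is *intact* if all its tokens lie in one cluster, and *broken* otherwise. The links and keys of a block form a connected graph, so a block is broken exactly when it has a violated link.

**Lemma 3.** *In any balanced clustering:*

1. *A violated link has $e_i\ge1/5$. The other links contribute at most $2N\eta^2\le1/N$ in total.*
2. *A filler has $e_i\le1/C$.*
3. *The test for $uv$ has $e_i\le2/b$ if its cluster contains all of $B_u$ or all of $B_v$, and no key of $D$.*
4. *It has $e_i\ge1/5$ if its cluster contains exactly one spike and no key of $D\cup B_u\cup B_v$.*

*Proof.* Each key of a link has weight at least $(1-\eta)/2$, so item 1 follows from (1). A filler has $e_i=1/C-1/N$. In item 3, the largest entry of each of $A_i$ and $\hat A_i$ is attained at least $b$ times, so (2) applies. In item 4, the spike has weight at least $1-\eta$ in $\hat A_i$ and at most $\eta$ in $A_i$. ∎

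### B.2 A fixed number of clusters

**Lemma 4.** *Let $G$ have $n$ vertices and $m$ edges. Let $1\le\kappa\le n$, $L\ge2$ and $b\ge n^2$. There is an instance with $N=4Lnb$ such that $\mathrm{OPT}^2\le3n^2/b$ if $G$ has a vertex cover of size $\kappa$, and $\mathrm{OPT}^2\ge1/5$ otherwise.*

*Proof.* Put $C=4nb$. The instance has:

* $n$ vertex blocks of size $b$;
* a decoy of size $C-(n-\kappa)b$;
* one anchor of size $C-\kappa b-m$;
* $m$ loose keys and the $m$ tests;
* $L-2$ further blocks of size $C$.

This gives $LC$ queries and $LC$ keys.

Suppose $U$ is a cover of size $\kappa$. Cluster the anchor with the blocks of $U$, the loose keys and the tests. Cluster the decoy with the remaining vertex blocks, and give each further block its own cluster. Lemma 3 gives $E^2\le(2m+1)/b\le3n^2/b$.

Conversely, suppose $E^2<1/5$. Then all blocks are intact, and the blocks of size $C$ among the further blocks fill $L-2$ clusters. The decoy and the anchor both have size above $C/2$, so they occupy the other two clusters separately.

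The decoy's cluster has room for $n-\kappa$ vertex blocks. Since $m<b$, the anchor's cluster has room for only $\kappa$. Both bounds are therefore attained. The decoy's cluster is then full, so every test lies with the anchor. By Lemma 3(4), the $\kappa$ vertices placed there cover every edge. ∎

### B.3 A fixed cluster size

With small clusters, violating one link is cheap compared with the optimum. We therefore need a reduction that tolerates many violations.

**Lemma 5.** *For every fixed $C\ge20$, it is NP-hard to distinguish $\mathrm{OPT}^2\le35n/C$ from $\mathrm{OPT}^2\ge\gamma n/135$ on instances with $L=n+1$.*

*Proof.* Take a Gap Vertex Cover instance with $m$ edges. We may assume $m\le3\kappa$, since otherwise no cover of size $\kappa$ exists. Put $b=\lfloor C/4\rfloor$, so that $b\ge5$ and $b\ge C/5$. The instance has:

* a decoy of size $C$ and $n$ vertex blocks of size $b$;
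* $n-\kappa$ *closed* anchors of size $C-b$;
* $\kappa$ *open* anchors of size $C-b-3$;
* $3\kappa$ loose keys, the $m$ tests, and $3\kappa-m$ fillers.

This gives $(n+1)C$ queries and as many keys.

*Completeness.* Take a cover of size $\kappa$ and assign each edge to an endpoint in it. Cluster the block of each cover vertex with an open anchor, three loose keys, and its assigned tests, padded with fillers to three queries. Pair the other vertex blocks with the closed anchors, and leave the decoy alone. By Lemma 3,

$$E^2\le(6\kappa+1)/b\le35n/C.$$

*Soundness.* Fix a balanced clustering with $x$ violated links. At most $x$ blocks are broken.

Call the decoy and the anchors *large*. There are $L$ large blocks, each of size above $C/2$, so no two intact ones share a cluster. Hence at most $x$ clusters have no intact large block. Each such cluster holds at most five intact vertex blocks, and an intact decoy fills its cluster. It follows that at least $n-6x$ vertex blocks are intact and lie with an intact anchor. They lie in distinct clusters, because $b+3<2b$.

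If a cluster meets a broken block, then by connectivity it contains a violated link or one of the two keys of a violated link. So at most $3x$ clusters meet a broken block.

Call a cluster *regular* if it contains an intact anchor and an intact vertex block and meets no broken block. There are at least $n-9x$ regular clusters, and at least $\kappa-9x$ of them have an open anchor. Besides its two blocks, such an *open regular* cluster contains exactly three loose keys and three queries that are tests or fillers. There are $3\kappa$ tests and fillers in total, so at most $27x$ tests lie outside the open regular clusters.

Let $U$ be the set of vertices whose blocks lie in open regular clusters, so $|U|\le\kappa$. Let $y$ count the edges not covered by $U$ whose tests lie in these clusters. Each such test has $e_i\ge1/5$ by Lemma 3(4), so $E^2\ge(x+y)/5$.

Adding one endpoint of every uncovered edge to $U$ gives a cover of size at most $\kappa+27x+y$. In a no-instance, therefore,

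$$\gamma n\le27(x+y)\le135E^2.\qquad∎$$

Lemma 5 gives a nontrivial ratio only for large $C$. The next lemma covers the remaining values.

**Lemma 6.** *For every fixed $C\ge2$ there is $\varepsilon_C>0$ such that approximation within $1+\varepsilon_C$ is NP-hard.*

*Proof.* Take a Gap 3-Dimensional Matching instance with $m$ triples $t=(x_t,y_t,z_t)$. Each triple gets $C-1$ *core keys* and $C-1$ *core queries*. Each $y\in Y$ is a key and each $z\in Z$ is a query. Each $x\in X$ gets $\deg(x)-1$ *dummy keys* and as many *dummy queries*. Thus $L=m$ and $N=Cm\le C\Delta n$.

We take the keys to be the standard basis of $\mathbb R^N$, so any logits can be prescribed. Let $\theta=e^{-\lceil\ln2\Delta\rceil}\le1/(2\Delta)$. Each query has a *support*, outside which its logits are $-M$:

* Query $z$ has logit $0$ on $y_t$ and the core keys of $t$, for all $t$ containing $z$.
* A dummy query of $x$ has logit $0$ on the dummy keys of $x$ and on the core keys of all $t$ containing $x$.
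* A core query of $t$ has logit $0$ on the core keys of $t$. It has logit $\ln\theta$ on the *options* of $t$, which are $y_t$ and the dummy keys of $x_t$.

A query is *satisfied* if all keys of its cluster lie in its support and, for a core query, include all core keys of its triple.

We claim that there are numbers $e_i^0\in[0,2]$, independent of the clustering, such that satisfied queries have $e_i=e_i^0+o(1)$ and unsatisfied queries have $e_i\ge e_i^0+\theta^2/C^2-o(1)$. The $o(1)$ terms are uniform and come from the total weight, at most $N^{-2}$, outside the support. We omit them in the next two paragraphs.

A non-core query is uniform on $s$ keys, where $C\le s\le\Delta C$. If its cluster holds $r\ge1$ of them, then $e_i=1/r-1/s$. If it holds none, then $e_i\ge1/s+1/C$ by (1). So $e_i^0=1/C-1/s$ works.

For a core query with $p\le\Delta$ options, put $\zeta=C-1+p\theta\le C$. When it is satisfied, $\|\hat A_i\|_2^2$ equals a fixed number $\nu\le1/(C-1)$, and (1) gives

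$$e_i^0=\frac{\theta^2}{\zeta^2}\big((p-1)+(p-1)^2\nu\big)\le\frac1{4\zeta^2}.$$

If its cluster has all its core keys but no option, then

$$e_i=\frac{\theta^2}{\zeta^2}\Big(p+\frac{p^2}{C-1}\Big)\ge e_i^0+\frac{\theta^2}{\zeta^2}.$$

If a core key is missing, then $e_i\ge1/\zeta^2$. This proves the claim.

Given a perfect matching, cluster the core of each matched triple $t$ with $y_t$ and $z_t$. Cluster the core of each other triple $t$ with a dummy key and a dummy query of $x_t$. All queries are satisfied.

Conversely, suppose that $u$ queries are unsatisfied. If all core queries of $t$ are satisfied, then one cluster consists of the core of $t$, one option of $t$, and one more query. Distinct such triples have distinct clusters. Call $t$ *good* if this last query is also satisfied. At most $2u$ triples are not good.

For a good triple, the supports force the two extra tokens to be either $y_t$ and $z_t$, or a dummy key and a dummy query of $x_t$. At least $n-2u$ elements $x$ lie only in good triples. Each has only $\deg(x)-1$ dummy keys, so one of its triples is clustered with its own $y_t$ and $z_t$. Choosing one such triple for each of these $x$ gives a matching. In a no-instance, therefore, $u\ge\gamma n/2$.

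Put $F=\sum_ie_i^0\le2N$. Yes-instances have $\mathrm{OPT}^2\le F+o(N)$, while no-instances have

$$\mathrm{OPT}^2\ge F+\frac{\gamma\theta^2}{2\Delta C^3}N-o(N).\qquad∎$$

### B.4 Proof of Theorem 1: lower bounds

(a) Lemma 5 gives a gap of $\sqrt{\gamma C/4725}$. When this is at least 3, it exceeds $1+\frac12\sqrt{\gamma C/4725}$. Lemma 6 handles the finitely many other $C\ge2$, once $c$ is small enough.

(b) Lemma 4 gives a squared gap of $b/(15n^2)=N/(60Ln^3)$. Take $b=n^{2+\lceil3/\varepsilon\rceil}$. Then $n^3\le N^\varepsilon$, so the squared gap exceeds $N^{1-2\varepsilon}$ for large $n$.

(c) Write $\delta=p/(p+p')$ with positive integers $p,p'$. Given a 3-Partition instance, put $C=(2n\beta)^p$ and $L=(2n\beta)^{p'}$, so that $C=N^\delta$. Use one block of size $s_iC/\beta$ for each $i$, together with $L-n$ blocks of size $C$.

All blocks can be kept intact exactly when the instance is a yes-instance. By Lemma 3, yes-instances have $\mathrm{OPT}^2\le2N\eta^2$ and no-instances have $\mathrm{OPT}^2\ge1/5$. The gap exceeds $2^{N^a}$ for $M=N^a+\lceil3\ln N\rceil$. It exceeds $N^a$ for $M=\lceil(a+3)\ln N\rceil$.

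The claims about dimensions and norms follow from Lemma 2. ∎

**Remark.** Dimension two is the least possible in (c). If $d=1$, fix a largest and a smallest key. Every query gives weight at least $1/N$ to one of them. For $L\ge3$ some cluster contains neither, so $\mathrm{OPT}\ge1/N$. Every clustering has error at most $\sqrt{2N}$ and is thus a polynomial-factor approximation.

## C Approximation algorithms

### C.1 Reduction to rational weights

For $\alpha\ge1$, an *$\alpha$-procedure* takes a positive rational matrix $W$ and returns a partition $\Pi$ such that

$$\ell_W(\Pi)^2\le\alpha\,\Phi_W(\mathcal C)\quad\text{for every balanced }\mathcal C.$$

If we could take $W=A$, Lemma 1 would give the ratio $\sqrt{2\alpha C}$. However, the entries of $A$ may be irrational and doubly exponentially small in the input length. The next lemma deals with this.

**Lemma 7.** *With $N^2$ calls to an $\alpha$-procedure and polynomial extra time, one can find an output $\Pi$ of the procedure with $E(\Pi)\le12\sqrt{\alpha C}\cdot\mathrm{OPT}$.*

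*Proof.* Put $R=3\alpha N^2$. For each entry $\tau$ of $A$, let

$$Z_{ij}=\min\{R,\max\{N^{-2},A_{ij}/\tau\}\},$$

and call the procedure on a rational $W$ with $Z\le W\le2Z$. Return an output whose $\ell_A$ is within a factor 2 of the smallest. These steps need only logarithms of positive sums of exponentials, to constant additive accuracy. Factoring out the largest term computes them in polynomial time.

Let $\mathcal C^*$ be optimal, and consider the call in which $\tau$ is the largest entry on a pair separated by $\mathcal C^*$. On all such pairs,

$$W_{ij}\le2\min\{1,\ A_{ij}/\tau+N^{-2}\}.$$

The quantity $\sqrt{\Phi_W(\mathcal C^*)}$ depends only on these pairs. It is monotone, homogeneous and subadditive in $W$, and it is at most $\sqrt{2N^3}$ for the all-ones matrix. Since $\Phi_A(\mathcal C^*)\ge\tau^2$, we get

$$\Phi_W(\mathcal C^*)\le8N^3,\qquad \sqrt{\Phi_W(\mathcal C^*)}\le2\Big(\frac{\sqrt{\Phi_A(\mathcal C^*)}}\tau+1\Big)\le\frac4\tau\sqrt{\Phi_A(\mathcal C^*)}.$$

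By the first bound, the output $\Pi$ of this call has $\ell_W(\Pi)<R$. It therefore separates no pair with $A_{ij}/\tau>R$, so $A_{ij}\le\tau W_{ij}$ on every pair it separates. The second bound and Lemma 1 now give

$$\ell_A(\Pi)\le\tau\ell_W(\Pi)\le4\sqrt{\alpha\Phi_A(\mathcal C^*)}\le4\sqrt{\alpha C}\cdot\mathrm{OPT}.$$

The final selection loses a factor 2, and passing from $\ell_A$ to $E$ loses $\sqrt2$. ∎

From now on $W$ is fixed, and we drop it from the notation.

### C.2 Hashing in a spreading metric

**Lemma 8.** *For rational $\varepsilon\in(0,1]$, there is a polynomial-time $(108/\varepsilon)$-procedure whose parts have at most $2(1+\varepsilon)C$ tokens.*

*Proof.* Solve the following linear program over pseudometrics $\lambda$ on the tokens with values in $[0,1]$:

$$\min\sum_{i,j}W_{ij}^2\,\lambda(q_i,k_j)\quad\text{subject to}\quad\sum_v\big(1-\lambda(u,v)\big)\le2C\ \text{ for every token }u.$$

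Each balanced $\mathcal C$ gives a feasible 0/1 solution, so the optimum $\mathrm{LP}$ is at most $\mathrm{cut}(\mathcal C)$.

Put $\rho=\varepsilon/4$. For $r\le2\rho$, the constraint bounds the size of every closed ball:

$$|\mathrm{Ball}(u,r)|\le\frac{2C}{1-r}\le2(1+\varepsilon)C\le4C.$$

Choose $r$ uniformly in $[\rho,2\rho]$, and independently order the tokens uniformly at random. Hash each token $u$ to the first element of $\mathrm{Ball}(u,r)$. Let $\Pi$ be the partition into buckets. Each bucket lies in a ball of radius $r$, which gives the size bound.

Let $t_i=|\mathrm{Ball}(q_i,\rho)|\ge1$. The tokens $q_i$ and $k_j$ are separated exactly when the first element of the union of their balls lies in the symmetric difference. For fixed $r$, this has probability

$$\frac{|\mathrm{Ball}(q_i,r)\,\triangle\,\mathrm{Ball}(k_j,r)|}{|\mathrm{Ball}(q_i,r)\cup\mathrm{Ball}(k_j,r)|}.\tag{3}$$

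The denominator is at least $t_i$. At most $8C$ tokens belong to either ball for any $r\le2\rho$. By the triangle inequality, each lies in the symmetric difference with probability at most $\lambda(q_i,k_j)/\rho$. So the separation probability is at most $8C\lambda(q_i,k_j)/(\rho t_i)$. Hence

$$Y=\sum_it_i\sum_{j\notin S_i}W_{ij}^2\qquad\text{satisfies}\qquad\mathbb E\,Y\le\frac{8C}\rho\,\mathrm{LP}.$$

We can find an outcome with $Y\le8C\cdot\mathrm{LP}/\rho$ deterministically. There are $O(N^2)$ distinct families of balls as $r$ varies, and (3) lets us choose the one with the least expectation. We then fix the ordering one token at a time by conditional expectations. Given a prefix, a pair's fate is decided if the prefix meets the union of its balls. Otherwise its separation probability is still (3).

Now fix any balanced $\mathcal C$, and divide the keys that $\Pi$ separates from $q_i$ into three classes.

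* Keys in $\mathrm{Ball}(q_i,\rho)$. There are at most $t_i$ of them, so their total weight $f_i$ satisfies $f_i^2\le t_i\sum_{j\notin S_i}W_{ij}^2$.
* Keys outside this ball but in the $\mathcal C$-cluster of $q_i$. There are at most $C$ of them, so their total weight $g_i$ satisfies $g_i^2\le(C/\rho)\sum_jW_{ij}^2\lambda(q_i,k_j)$.
* The remaining keys. Their total weight is at most $\mu_i(\mathcal C)$.

Therefore

$$\ell(\Pi)^2\le3\Big(Y+\frac C\rho\mathrm{LP}+\ell(\mathcal C)^2\Big)\le\frac{27}\rho\Phi(\mathcal C)=\frac{108}\varepsilon\Phi(\mathcal C).\qquad∎$$

**Proof of Theorem 2.** Lemmas 7 and 8 give the error and size bounds. A part with $s$ tokens contains at most $s^2/4\le(1+\varepsilon)Cs/2$ query–key pairs, and the sizes of the parts sum to $2N$. ∎

### C.3 Restoring balance for small clusters

We use a theorem of Eisenbrand, Hunkenschröder and Klein [13]. Consider an integer linear program with bounded variables arranged in groups. Suppose it has $r$ global equations, $s$ further equations within each group, and integer constraint coefficients of absolute value at most $H$. Then it can be solved in time $(rsH)^{O(r^2s+rs^2)}$ times a polynomial in its size.

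**Lemma 9.** *There is a $130$-procedure that returns a balanced clustering in time $2^{O(C^4\log C)}\cdot\mathrm{poly}$.*

*Proof.* Compute $\Pi$ from Lemma 8 with $\varepsilon=1$. Call a partition *packable* if it refines some balanced clustering. Find a packable refinement $\Pi'$ of $\Pi$ that minimizes $\ell$, and output a balanced clustering $\mathcal C'$ that it refines.

For any balanced $\mathcal C$, the common refinement $\Pi\wedge\mathcal C$ is a candidate for $\Pi'$. It satisfies $\mu_i(\Pi\wedge\mathcal C)\le\mu_i(\Pi)+\mu_i(\mathcal C)$. Merging parts never increases $\ell$, so

$$\ell(\mathcal C')\le\ell(\Pi')\le\ell(\Pi)+\ell(\mathcal C)\le(\sqrt{108}+1)\sqrt{\Phi(\mathcal C)}\le\sqrt{130\,\Phi(\mathcal C)}.$$

It remains to compute $\Pi'$. The *type* of a set of tokens is its number of queries together with its number of keys. We make two kinds of choices.

* Each part of $\Pi$ chooses a split into pieces with at most $C$ queries and at most $C$ keys each. The cost is $\sum_i\mu_i^2$ over the queries of that part, which depends only on this split.
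* Each of the $L$ output clusters chooses, at no cost, a multiset of nonzero types that sum to $(C,C)$.

The choices describe a packing exactly when each type is supplied by the first kind as often as it is requested by the second.

Introduce a 0/1 variable for each possible choice, with one group for each part and each output cluster. A group has $2^{O(C\log C)}$ variables and one equation, which says that they sum to 1. There are at most $(C+1)^2$ global equations, with coefficients bounded by $4C$. The theorem of [13] gives the running time. ∎

For fixed $C$ one can avoid [13]. Dynamic programming over the running totals of the global equations takes time $N^{O(C^2)}\cdot\mathrm{poly}$.

### C.4 Exact balance for few clusters

We use the cut form of Räcke's theorem [4]. Given a weighted graph on $n$ vertices, one can compute in polynomial time a distribution over polynomially many weighted trees $T$, whose leaves are the vertices, such that for every vertex set $S$,

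$$w(S)\le w_T(S)\ \text{ for all }T,\qquad\mathbb E\,w_T(S)\le O(\log n)\,w(S).$$

Here $w(S)$ is the weight of the graph cut. The quantity $w_T(S)$ is the least weight of a set of tree edges that separates $S$ from the other leaves.

**Lemma 10.** *There is an $O(\log N)$-procedure that returns a balanced clustering in time $N^{O(L)}\cdot\mathrm{poly}$.*

*Proof.* Apply the theorem to the query–key graph with weights $W_{ij}^2$. For each tree, color its nodes with $L$ colors so that each color has $C$ query leaves and $C$ key leaves, minimizing the weight of bichromatic edges.

Dynamic programming does this in time $N^{O(L)}\cdot\mathrm{poly}$. The state records the color of a subtree's root and the $2L$ leaf counts, and children are merged one at a time. Let $\mathcal C'$ be the clustering from the cheapest coloring over all trees, and let $z$ be its cost.

Fix a balanced $\mathcal C$. In a tree $T$, delete a minimum separating edge set for each cluster of $\mathcal C$. Each remaining component has leaves from at most one cluster, which yields a feasible coloring. Hence

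$$z\le\mathbb E\sum_{S\in\mathcal C}w_T(S)\le O(\log N)\,\mathrm{cut}(\mathcal C).$$

In the chosen tree $T$, each bichromatic edge touches two colors, so

$$2\,\mathrm{cut}(\mathcal C')=\sum_{S\in\mathcal C'}w(S)\le\sum_{S\in\mathcal C'}w_T(S)\le2z.$$

Finally, at most $C$ keys are separated from a given query by $\mathcal C'$ but not by $\mathcal C$. Applying Cauchy–Schwarz to those keys gives

$$\ell(\mathcal C')^2\le2\ell(\mathcal C)^2+2C\,\mathrm{cut}(\mathcal C')\le O(\log N)\,\Phi(\mathcal C).\qquad∎$$

### C.5 Proof of Theorem 1: upper bounds

Apply Lemma 7 to the procedure of Lemma 9 for part (a), and to that of Lemma 10 for part (b). Together with Section B.4, this proves Theorem 1. ∎
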